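\documentclass[11pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Orientations of P-LCPs and Stochastic Games:\\ $\ER$-Hardness and Doubly Exponential Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Every nondegenerate discounted two-player stochastic game with perfect information induces a unique-sink orientation that also arises from a generalized linear complementarity problem with a P-matrix (P-GLCP). Klaus asked whether the converse fails. We show that it does, and that the difference between the two classes of orientations encodes systems of polynomial inequalities. Given a rational P-GLCP with three blocks, it is $\ER$-complete to decide whether its orientation arises from a game. With two blocks it always does. For ordinary P-LCPs and binary games the question is $\ER$-hard. We also construct P-LCPs of order $n$ and polynomial encoding length whose orientations arise from Markov decision processes, but only from games whose discount factor satisfies $1-\gamma\le 2^{-2^{\Omega(n)}}$. Hence no orientation-preserving preprocessing can reduce the data of every game to polynomially many bits.
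\end{abstract}

\section{Introduction}

The \emph{linear complementarity problem with a P-matrix} (P-LCP) and its block version (P-GLCP) contain \emph{discounted Markov decision processes} (MDPs) and \emph{two-player stochastic games} with perfect information \cite{GR,JS}. What a combinatorial pivot rule sees of any of these problems is a \emph{unique-sink orientation} (USO) of a cube or a grid \cite{SW,GMR}. Klaus \cite{Kla} showed that the USOs of MDPs are exactly those of linear programs over grids, and that the USOs of games are obtained from them by reversing some directions. He observed that every P-USO of the $3$-cube comes from a game, and raised the possibility that this fails in general.

The question is whether games are the whole combinatorial content of the P-LCP. It has gained weight, because linear programming is now strongly polynomial (see \cite{LTF}) and games can be solved by fast algorithms for max-norm contractions (see \cite{SF}). No comparable algorithm is known for the P-LCP. The matrices of games form a proper subclass of the P-matrices \cite{MN,Kla}, but this does not answer the question, since very different matrices induce the same USO. The known counts do not answer it either: both classes contain $2^{\Theta(n^3)}$ orientations of the $n$-cube \cite{FGKS}.

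A second question concerns the discount factor $\gamma$. The bounds for strategy iteration \cite{Ye,HMZ} depend on the \emph{horizon} $1/(1-\gamma)$, and those for contraction algorithms on its logarithm. Klaus discusses how to shorten the horizon without changing the USO. In the spirit of Frank and Tardos \cite{FT}, one may hope that a horizon with polynomially many bits always suffices.

One construction answers both questions. From quadratic inequalities $f_k(x)>0$ without constant terms, we compute a rational P-GLCP with three blocks and a rational P-LCP. If the inequalities have solutions arbitrarily close to the origin, then both USOs arise from MDPs. If either USO arises from a game with discount factor $\gamma$, then some $x$ satisfies $f_k(x)>1-\gamma$ for all $k$. The consequences are as follows.
\begin{itemize}
\item Deciding whether the USO of a given P-LCP arises from a game is hard for $\ER$, the existential theory of the reals. For P-GLCPs with three blocks it is $\ER$-complete (Theorem~\ref{thm:hard}).
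\item The USO of a P-LCP with short data may arise from an MDP and still force a doubly exponential horizon. The same holds for three blocks, where this order of growth is the worst possible (Theorem~\ref{thm:horizon}).
\item No finite list of forbidden subgrids singles out the games among the P-USOs of three-dimensional grids (Theorem~\ref{thm:local}).
\end{itemize}
These are statements about orientations. They do not exclude a reduction from the P-LCP to games, or a strongly polynomial algorithm for games, that changes the orientation.

The closest earlier work concerns abstract USOs. Felsner, G\"artner, and Tschirschnitz \cite{FGT} related two-dimensional grid orientations to pseudoline arrangements, and Borzechowski \emph{et al.}~\cite{BHHSW} showed that realizability of grid USOs is $\ER$-complete. In our problem a realization is part of the input. The construction must therefore succeed with short numbers whether or not the inequalities are solvable, and only the game property may enforce them. We achieve this by a cross-ratio inequality for MDPs (Lemma~\ref{lem:cross}). The planar part of the proof is classical. It uses von Staudt's arithmetic as in the theorem of Mn\"ev \cite{Mne,Sho}, the replacement of a point by four nearby points due to Las Vergnas \cite{LV}, and repeated squaring as in \cite{GPS}.

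Sections~\ref{sec:prelim} and~\ref{sec:small} collect the tools. Section~\ref{sec:plane} encodes the inequalities by points and lines, Section~\ref{sec:grid} builds the P-GLCP, and Section~\ref{sec:cube} passes to cubes. The main results are derived in Section~\ref{sec:main}.

\section{Preliminaries}\label{sec:prelim}

\subsubsection*{Systems and their orientations}

A \emph{system} of dimension $n$ consists of $n$ finite blocks of affine functions on $\RR^n$. A \emph{vertex} selects one function from each block, and two vertices are adjacent if they differ in one block. The resulting graph is a \emph{grid}. It is a \emph{cube} if all blocks have size two.

In a \emph{P-system}, the determinant of the selected gradients has the same nonzero sign at all vertices. The functions selected by a vertex $B$ then have a unique common zero $z^B$. The system is \emph{nondegenerate} if no other function vanishes at $z^B$, for every $B$. If the neighbor $C$ of $B$ selects the new function $\ell$, we orient
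$$B\to C \;:\Longleftrightarrow\; \ell(z^B)<0 .$$
By Cramer's rule, the orientation of an edge is determined by the signs of the gradient determinant and of the \emph{edge determinant}, which is formed by the coefficients of the $n+1$ functions involved. Affine changes of coordinates and positive scalings of functions preserve the orientation. For a nondegenerate system, so do small perturbations.

The P-GLCP$(M,q)$ is the P-system whose $j$th block consists of the functions $(q+Mz)^j_i$ and $z_j$. Conversely, a P-system becomes a P-GLCP if the functions of one vertex are taken as coordinates. The orientation above is the usual \emph{P-USO} \cite{SW,GMR}, and cubes correspond to ordinary P-LCPs.

\subsubsection*{Stochastic games}

An MDP with $n$ states and discount factor $\gamma\in[0,1)$ is the P-system with functions
$$v_j-r^j_i-\gamma\sum_{k}p^j_{ik}v_k ,$$
where action $i$ of state $j$ has reward $r^j_i$ and transition probabilities $p^j_{ik}$. Its vertices are the policies, and we write $v^B$ for their value vectors. A \emph{game} is obtained by negating the blocks in a set $F$, the states of the \textsc{min} player. Thus an orientation $\phi$ arises from a game with \textsc{min} states $F$ if and only if $\phi^F$ arises from the underlying MDP, where $\phi^F$ denotes $\phi$ with the directions in $F$ reversed. Exchanging the players and negating the rewards changes neither $\phi$ nor $\gamma$.

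Along a directed edge $B\to C$ of an MDP, the vector $(I-\gamma P_C)(v^C-v^B)$ is nonnegative and nonzero. So $v^C\ge v^B$ and $v^C\ne v^B$. In particular, the orientation is acyclic.

A system is in \emph{K-form} if each function of block $j$ has a positive sum of linear coefficients, and nonpositive coefficients at $v_k$ for $k\ne j$. Such a system is an MDP up to scaling \cite{Kla}: scale all sums to $1-\gamma$, with $\gamma$ so close to $1$ that no coefficient exceeds $1$.

\begin{lem}\label{lem:cross}
Let $B$ be a policy of an MDP, and let $c_1,c_2$ be the functions it selects at two different states. Let $y,y'\le v^B$ be vectors at which all other functions selected by $B$ are nonnegative. If $c_1(y)<0<c_2(y)$ and $c_2(y')<0<c_1(y')$, then
$$\frac{c_1(y')\,c_2(y)}{c_1(y)\,c_2(y')}\le\gamma^2 .$$
\end{lem}

\begin{proof}
Call the two states $1$ and $2$, and let $G:=(I-\gamma P_B)^{-1}\ge0$. The vector $y-v^B$ is $G$ times the vector of values of the selected functions at $y$. Hence $G_{21}c_1(y)+G_{22}c_2(y)\le0$, and likewise $G_{11}c_1(y')+G_{12}c_2(y')\le0$. The quotient is thus at most $(G_{21}/G_{11})(G_{12}/G_{22})$. From $G=I+\gamma P_BG$, each off-diagonal entry of a column is at most $\gamma$ times the largest entry of that column. The largest entry is therefore the diagonal one, and both factors are at most $\gamma$.
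\end{proof}

\subsubsection*{Quadratic instances and generic choices}

An \emph{instance} is a list of inequalities $f_1(x)>0,\dots,f_K(x)>0$, where each $f_k$ is a nonempty sum of terms $\pm x_i$ and $\pm x_ix_j$. Repetitions are allowed. The \emph{size} $S$ is the total number of terms.

We call a choice of parameters \emph{generic} if it avoids the zeros of certain nonzero polynomials, which are identified in the proofs. There are polynomially many of them, each of bounded degree and in boundedly many parameters. A generic rational point in a given box can thus be found in polynomial time, by fixing one parameter after the other so that no polynomial becomes identically zero.

\section{Systems of small dimension}\label{sec:small}

\begin{prop}\label{prop:two}
Every P-USO of a two-dimensional grid arises from an MDP.
\end{prop}

\begin{proof}
We may assume that the counterclockwise angle from any gradient of block $1$ to any gradient of block $2$ lies in $(0,\pi)$. Then all gradients lie in an open half-plane, in which block $1$ precedes block $2$. After a linear change of coordinates and scaling, they are of the form $(1+t,1-t)$, with $t>0$ in block $1$ and $t<0$ in block $2$. Another linear change multiplies all $t$ by a large constant, which gives K-form.
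\end{proof}

Directed cycles already give an orientation that arises from no game.

\begin{prop}
Some P-USO of the $7$-cube arises from no game.
\end{prop}

\begin{proof}
Let $T_{ik}=1$ if $k-i\in\{1,2,4\}$ modulo $7$, and $T_{ik}=0$ otherwise. Then $M:=2I+3T$ is a P-matrix, since $M+M^T=I+3\cdot\one\one^T$ is positive definite. Take a nondegenerate $q$ close to $-\one$, and describe vertices by their basic $z$-variables. For $(a,b,c)=(i,i+1,i+3)$ we find the cycle of Stickney and Watson \cite{SW},
$$\{a\}\to\{a,b\}\to\{b\}\to\{b,c\}\to\{c\}\to\{c,a\}\to\{a\}.$$
The seven triples form the Fano plane, which is not $2$-colorable. So for every $F$, one of these cycles is kept or completely reversed in $\phi^F$.
\end{proof}

We now prepare the construction in dimension three. Let
$$y^1:=(1,-1,0),\qquad y^2:=(0,1,-1),\qquad y^3:=(-1,0,1),$$
and $\Phi(z):=z_1+z_2+z_3$. Consider the convex cones
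$$\cN_j:=\{a\in\RR^3:\ a\cdot\one>0,\ \ a\cdot y^j>0,\ \ a\cdot y^k\le0\text{ for }k\ne j\}.$$
A function of block $j$ is \emph{admissible} if its gradient lies in $\cN_j$. It is \emph{interior} if its gradient lies in the interior of $\cN_j$.

\begin{lem}\label{lem:cones}
Let $a^j\in\cN_j$ for $j=1,2,3$.
\begin{enumerate}
\item[\rm(a)] We have $\det(a^1,a^2,a^3)>0$.
\item[\rm(b)] If at least two of the $a^j$ are interior, then $\one$ is a strictly positive combination of all three.
\item[\rm(c)] The USO of a nondegenerate system of admissible functions arises from an MDP.
\end{enumerate}
\end{lem}

\begin{proof}
Put $w_{jk}:=-a^j\cdot y^k\ge0$ for $k\neq j$. Since $y^1+y^2+y^3=0$, each $j$ has some $w_{jk}>0$. Every $z$ can be written as $\sum_kv_ky^k+c\one$, and then
$$a^j\cdot z=\sum_{k\ne j}w_{jk}(v_j-v_k)+c\,(a^j\cdot\one).$$

(a) Suppose that all three products vanish. An index where $v$ is largest gives $c\le0$, and one where it is smallest gives $c\ge0$. With $c=0$, the maximum and the minimum are each attained at least twice. So $v$ is constant and $z=0$. The determinant thus never vanishes on the convex set $\cN_1\times\cN_2\times\cN_3$, which contains the identity matrix.

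(b) Suppose that $z\ne0$ is orthogonal to $\one,a^2,a^3$. Then $c=0$ and $v$ is not constant. One of its two extreme values is not attained at index $1$, and hence is attained at both $2$ and $3$. This forces $w_{21}=w_{31}=0$, although $a^2$ or $a^3$ is interior. So $\det(\one,a^2,a^3)\ne0$. It is positive because $\one$ lies in the closure of $\cN_1$. The other two determinants in Cramer's rule are treated alike.

(c) After a small perturbation, all functions are interior. The substitution $z=\sum_kv_k(y^k+c\one)$ with small $c>0$ then gives K-form.
\end{proof}

The next lemma will determine who owns the states.

\begin{lem}\label{lem:cycle}
Let $\ell_1,\ell_2,\ell_3$ be admissible functions, one per block, and let $\ell_k$ be interior for $k\ne j$. There are interior functions $\ell_1',\ell_2',\ell_3'$ such that the $3$-cube with blocks $\{\ell_k,\ell_k'\}$ has a directed cycle after direction $j$ is reversed.
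\end{lem}

\begin{proof}
By symmetry let $j=3$. By Lemma~\ref{lem:cones}(b), positive multiples $u_k$ of the $\ell_k$ are coordinates whose sum $\sigma$ has gradient $\one$. Choose an interior function $\ell_3'=\alpha u_1+\beta u_2+u_3+1$ with $\alpha\ne\beta$. The normalization is possible by (a), and (b) gives $\alpha,\beta<1$. By symmetry let $\alpha>\beta$. For small $\mu>0$ put
$$\ell_1':=\mu u_1+\sigma+\tfrac23,\qquad \ell_2':=\mu u_2+\sigma+\tfrac13 .$$
These functions are interior. Encode vertices by bits, with $1$ for a primed function. Solving the equations gives the following.
\begin{center}
\begin{tabular}{ll}
$000$: & $\ell_3'=1>0$,\\
$001$: & $\ell_1'=-1/3<0$,\\
$101$: & $u_1=1/(3(1-\alpha+\mu))$, so $\ell_2'=-\mu u_1-1/3<0$,\\
$111$: & $3\mu u_3\to(\alpha-\beta)/(2-\alpha-\beta)>0$ as $\mu\to0$,\\
$110$: & $(2+\mu)u_1=-2/3-1/(3\mu)<0$,\\
$010$: & $(1+\mu)u_2=-1/3<0$.
\end{tabular}
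\end{center}
With direction $3$ reversed, these six vertices form a directed cycle in this order.
\end{proof}

\section{Quadratic inequalities as configurations of points and lines}\label{sec:plane}

Fix an instance $f_1,\dots,f_K$. We build a configuration that computes the values $f_k(x)$, and whose incidences are the same for all $x$ near $0$.

\subsubsection*{Wires}

Substitute $x_i=\xi_i-\xi_i'-\xi_i''$ and expand, without cancelling, $f_k=f_k^+-f_k^-$, where $f_k^\pm$ are sums of monomials in the new variables. With further variables $\rho_k$ put
$$u_k:=\rho_k+f_k^-,\qquad v_k:=\rho_k+1+f_k^+,\qquad\text{so that}\quad v_k-u_k-1=f_k(x).$$
The \emph{wires} are $0$, $1$, the \emph{inputs} $\xi_i,\xi_i',\xi_i'',\rho_k$, the quadratic monomials that occur, and the partial sums of $u_k$ and $v_k$. There are $O(S)$ wires. Each one other than $0$, $1$, and the inputs is the sum or the product of two earlier ones.

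We fix $\xi_i',\xi_i'',\rho_k$ and let $\xi_i=\xi_i'+\xi_i''+x_i$ vary. At $x=0$, different monomials are different polynomials in $\xi',\xi''$, by unique factorization. Choose $\xi',\xi''$ as generic positive even integers, and the $\rho_k$ as large integers that are far apart. The partial sums of $u_k$ increase strictly, as do those of $v_k$, and after their common start $\rho_k$ they have different parities. So all wires are distinct at $x=0$, and $u_k>1$.

\subsubsection*{The configuration}

In the projective plane with coordinates $(U,V,W)$, let $\Lambda$ be the line $U=V$. A wire $t$ is represented by the point $(t,t,1)$. Put
$$O:=(0,0,1),\quad R:=(1,1,0),\quad R':=(0,1,1),\quad D:=(1,0,0),\quad D':=(0,1,0).$$
So $O$ is the wire $0$, and $R$ is the point $\infty$ of $\Lambda$. The configuration is an ordered list of points and lines. It starts with
$$R,\ R',\ O,\ \Lambda,\ \{U=0\},\ D',\ \{W=0\},\ D,\ \{V=W\},\ \text{the wire }1,\ \text{the inputs}.$$

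For each sum or product of wires $a,b$ we then add a complete quadrangle $P_1P_2P_3P_4$, with vertices off $\Lambda$, whose sides meet $\Lambda$ as follows.
\begin{center}
\begin{tabular}{l|cc|cc|cc}
 & $P_1P_3$ & $P_2P_4$ & $P_1P_2$ & $P_3P_4$ & $P_2P_3$ & $P_1P_4$\\ \hline
sum & $a$ & $b$ & $\infty$ & $\infty$ & $0$ & $a+b$\\
product & $a$ & $b$ & $\infty$ & $0$ & $1$ & $ab$
\end{tabular}
\end{center}
The first five entries of a row force the sixth. Indeed, by Desargues' involution theorem, the three pairs of opposite sides meet $\Lambda$ in three pairs of one involution, which here is $t\mapsto a+b-t$ or $t\mapsto ab/t$. The new elements are constructed in the order
$$P_1,\ P_1P_2,\ P_2,\ P_1P_3,\ P_2P_3,\ P_3,\ P_3P_4,\ P_2P_4,\ P_4,\ P_1P_4,\ \text{the result}.$$
The list ends with the lines $\{U=u_kW\}$ and $\{V=v_kW\}$ and their intersections $Q_k:=(u_k,v_k,1)$.

Let $s_k:=1/(1+u_k)\in(0,\frac12)$, evaluated at $x=0$, and let $\eta:=\frac14\min_ks_k$. We use the affine chart
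$$s:=\frac{W}{\Delta},\qquad h:=\frac{4\eta\,(V-U-W)}{\Delta},\qquad\text{where }\Delta:=U+W+\eta\,(V-U-W).$$
The form $\Delta$ is positive at the wires and at the vectors $R,R',D,D',Q_k$. In the chart,
\begin{equation}\label{eq:chart}
R=(0,0),\quad R'=(1,0),\quad D'=(0,4),\quad D=\frac{(0,-4\eta)}{1-\eta},\quad O=\frac{(1,-4\eta)}{1-\eta}.
\end{equation}
At $x=0$ we have $Q_k=(s_k,0)$. For small $x$, the height $h(Q_k)$ has the sign of $f_k(x)$. The line $h=0$ is deliberately not part of the configuration.

At $x=0$, move each quadrangle by a generic translation of the affine plane that has $\Lambda$ as its line at infinity. This keeps the wires in place. As the wires are distinct, all points are then distinct and lie in the chart, and the only incidences are those prescribed by the construction. So every line contains exactly two earlier points, and every point lies on at most two earlier lines. With $P_1$ and $P_2$ fixed in each quadrangle, the configuration depends continuously on $x$ near $0$ and keeps its incidences. We regard its lines as affine functions of $(s,h)$.

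\subsubsection*{Removing the incidences}

Let the list have $N$ elements. For the $i$th element $X$ put $\eps_X:=\eps^{N+1-i}$. For small $\eps>0$, later elements thus have much larger $\eps_X$. We replace each element by \emph{copies}, using the following fixed rational displacements, which are chosen at $x=0$.
\begin{itemize}
\item A line $L$ has four copies $L+\eps_L\lambda$. The affine functions $\lambda$ take all four strict sign patterns at the two earlier points of $L$.
\item A point $P$ on $t$ earlier lines, other than the $Q_k$, has $2^t$ copies $P+\eps_P\delta$. The vectors $\delta$ point into the $2^t$ open regions of these lines. If $t=0$, then $\delta=0$. In particular, $R$ and $R'$ are their own single copies.
\item The point $Q_k$ has one copy $\tilde Q_k=Q_k+\eps_{Q_k}\delta$. It lies on the same side of $\{U=u_kW\}$ as $R$, and on the opposite side of $\{V=v_kW\}$.
\end{itemize}
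For small $x$ and $\eps$, every copy of a line $L$ has a fixed nonzero sign at every copy of a point $P$. If $P\notin L$, it is the sign of $L(P)$. If $P\in L$, it is determined by the displacement of the later of the two elements. We call these the \emph{prescribed signs}.

\begin{defn}
For $\gamma\in[0,1)$, a \emph{$\gamma$-model} is a real affine plane with a point for each copy of a point, an affine function for each copy of a line, and affine functions $c_1^k,c_2^k$ for $k\in[K]$, such that the following holds.
\begin{enumerate}
\item[(M1)] The copies of lines have the prescribed signs at the copies of points.
\item[(M2)] Both $c_1^k$ and $c_2^k$ vanish at $\tilde Q_k$. The function $c_1^k$ is negative at $R$ and positive at all copies of $R',O,D'$. The function $c_2^k$ is negative at $R'$ and positive at all copies of $R,D,D'$.
\item[(M3)] $c_1^k(R')\,c_2^k(R)\,/\,\bigl(c_1^k(R)\,c_2^k(R')\bigr)\le\gamma^2$.
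\end{enumerate}
\end{defn}

\begin{lem}\label{lem:model}
If a $\gamma$-model exists, then some $x$ satisfies $f_k(x)>1-\gamma$ for all $k$.
\end{lem}

\begin{proof}
Going through the list, we choose each element other than the $Q_k$ in the convex hull of its copies, so that it is incident with the required earlier elements. This is possible because the values of the copies against these $t\le2$ elements meet every open orthant of $\RR^t$, so their convex hull contains $0$. Nonincident pairs keep their signs, and $\tilde Q_k$ keeps its side of every line.

Pass to homogeneous vectors. The vectors $D,D',O$ form a basis. The signs of the lines $\{W=0\}$ and $\Lambda$ show that $R'$ is a positive combination of $O$ and $D'$. The signs of $\{U=0\}$ and $\{V=W\}$ show that $R$ is a positive combination of $D$ and $D'$. In suitable coordinates, $O,R,R',D,D'$ are therefore positive multiples of their original vectors. The quadrangles are nondegenerate and the wires are off $\{W=0\}$, since nonincidences are preserved. So all sums and products are computed correctly from the new values of the inputs. With $x_i:=\xi_i-\xi_i'-\xi_i''$, we again have $v_k-u_k-1=f_k(x)$.

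Fix $k$. The signs of $\{W=0\}$ and $\{V=W\}$ at the wire $u_k$ give $u_k>1$. The point $\tilde Q_k$ is a positive multiple of some $(u,v,1)$, and its prescribed sides give $u>u_k$ and $v<v_k$. Hence $f:=v-u-1<f_k(x)$. By (M2), up to positive factors,
\begin{align*}
-c_1^k&=(1-\theta)(U-uW)+\theta\,(V-vW),\\
c_2^k&=(1-\theta')(U-uW)+\theta'(V-vW).
\end{align*}
The signs at $D'$ and $D$ give $\theta<0<\theta'<1$. The signs at $R'$ show that $u+\theta f$ and $u+\theta'f$ are positive, and (M3) reads
$$\frac{u+\theta f}{u+\theta'f}\le\gamma^2<1 .$$
Thus $f>0$. The sign at $O$ gives $u+\theta(1+f)>0$, and so $u+\theta f>u/(1+f)$. Moreover $u+\theta'f<u(1+f)$, since $\theta'<1<u$. It follows that $\gamma>1/(1+f)$, and $f_k(x)>f>1/\gamma-1>1-\gamma$.
\end{proof}

\section{A reduction to the P-GLCP with three blocks}\label{sec:grid}

Let $\pi(z):=z_2+2z_3$, which is an interior function of block $3$. We identify the chart with the plane $\Pi:=\{\pi=0\}$ through
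$$(s,h)\mapsto s\,(1,-2,1)+\tfrac h4\,(3,2,-1).$$
Then $\Phi=h$ on $\Pi$. The idea is to create directed paths from $R$ and $R'$ to each $\tilde Q_k$ along which $\Phi$ is almost constant. In an MDP, such paths force $\tilde Q_k$ above the line $RR'$. In a general P-system, their last edge can be tilted slightly downwards.

The system has parameters $x$, $\tau\in\RR^K$, and $\eps$. We refer to $x=0$, $\tau=0$, $\eps=0$ as the \emph{base}. Block $3$ contains $\pi$. The other functions are listed below. Subscripts indicate blocks, and each occurrence of $t$ is a separate constant in $(0,1)$.
\begin{enumerate}
\item[(1)] Each copy of a point other than $R,R',Q_k$ has two interior functions, in blocks $1$ and $2$, that vanish at it. Their gradients do not depend on the parameters.
\item[(2)] The point $R$ has an interior function $g_1$ that vanishes at it, and
$$g_2:=((1,1,0)+t\one)\cdot(z-R),\qquad g_3:=((0,0,1)+t\one)\cdot(z-R)-\eps .$$
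\item[(3)] The point $R'$ has an interior function $g_2'$ that vanishes at it, and
$$g_1':=((1,0,0)+t\one)\cdot(z-R'),\qquad g_3':=((0,1,1)+t\one)\cdot(z-R')-\eps^2 .$$
\item[(4)] The point $\tilde Q_k$ has
$$c_1^k:=((1,0,1)+t\one)\cdot(z-\tilde Q_k)+\tau_k\pi,\qquad c_2^k:=((0,1,0)+t\one)\cdot(z-\tilde Q_k).$$
\item[(5)] Call $\pi$ and the functions in (2)--(4) \emph{path functions}. For each path function $\ell$, say of block $j$, replace the $j$th member of $(g_1,g_2',\pi)$ by $\ell$. Apply Lemma~\ref{lem:cycle} to this triple at the base, and add the three functions it provides.
\item[(6)] Each block has two interior \emph{far functions}. At the base, one is negative and the other is positive at $z^B$ for all vertices $B$ that select no far function.
\end{enumerate}
The functions in (5) and (6) do not depend on the parameters. All requirements are open conditions, and we choose the constants $t$, the free gradients, and the functions in (5) and (6) generically. For $\tau=0$ all functions are admissible, so the system is a P-system for small $\tau$. Every copy of a point is $z^B$ for the vertex $B$ that selects $\pi$ and the copy's own functions in blocks $1$ and $2$.

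At the base, $g_2$ and $g_3$ vanish on the line $A:=R+\RR y^1$, the functions $g_1'$ and $g_3'$ vanish on $A':=R'+\RR y^2$, and $c_1^k$ and $c_2^k$ vanish on $C_k:=Q_k+\RR y^3$. These lines lie in the plane $\Phi=0$, and none lies in $\Pi$. For $\eps=0$ let $X_k:=A\cap\{c_1^k=0\}$ and $X_k':=A'\cap\{c_2^k=0\}$. At the base, these are the points where $C_k$ crosses $A$ and $A'$, and
\begin{equation}\label{eq:X}
X_k=2s_ky^1,\qquad X_k'=R'+2(1-s_k)y^2,\qquad \pi(X_k)<0,\qquad\pi(X_k')<0 .
\end{equation}
The lines $A$ and $A'$ cross at $y^1$. All these crossings are distinct, since the $s_k$ are distinct and differ from $\frac12$.

We call $(x,\tau)$ \emph{good} if $c_2^k(X_k)<0$ and $c_1^k(X_k')<0$ for all $k$, at $\eps=0$. For $\eps=0$ we have
$$c_1^k+c_2^k=\kappa_k\,(\Phi-h(Q_k))+\tau_k\pi$$
with a constant $\kappa_k>0$. Near the base, the two conditions for $k$ therefore hold if
\begin{equation}\label{eq:good}
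\tau_k=0\ \text{ and }\ f_k(x)>0,\qquad\text{or}\qquad \tau_k>0\ \text{ and $x$ is small enough compared with }\tau_k .
\end{equation}

\begin{lem}\label{lem:stable}
For every good $(x,\tau)$ close enough to $0$ and all sufficiently small $\eps>0$, the system is nondegenerate, and no copy of a line vanishes at a point $z^B$ with $\pi\in B$. The orientation and the signs of the copies at these points do not depend on $x,\tau,\eps$.
\end{lem}

\begin{proof}
At the base, each function is a generic one among those vanishing on its \emph{anchor}, up to scaling. The anchor is $\Pi$, one of the lines $A,A',C_k$, a point of the configuration, or empty. By Rado's theorem \cite{Rad}, subspaces have linearly independent representatives if any $r$ of them span a space of dimension at least $r$. No two of our functions have anchors that share a plane, and no three have anchors that share a line. So an edge determinant is nonzero at the base, and keeps its sign nearby, unless the four anchors share a projective point.

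An edge involves all three blocks. This rules out the common point at infinity of the lines $C_k$. Only three anchors contain $Q_k$. The following cases remain.
\begin{itemize}
\item The common point is a point $P$ as in (1). The edge consists of $\pi$ and three functions that belong to copies of $P$, not all to the same copy. Its determinant is $\eps_P$ times a constant, which is nonzero for generic gradients.
\item The common point is $R$ or $R'$. The edge is oriented by $g_3(R)=-\eps$ or $g_3'(R')=-\eps^2$.
\item The common point is $y^1$. The determinant is $\alpha\eps+\beta\eps^2$ with constants $\alpha,\beta$. Up to sign, $\alpha$ is the gradient determinant of $(g_1',g_2,g_3')$, which is nonzero.
\item The common point is $X_k$ or $X_k'$. The edge is oriented by goodness.
\end{itemize}

Now let $B=(\ell_1,\ell_2,\pi)$, and let $L$ be a line. Suppose that $\ell_1$ and $\ell_2$ do not belong to the same point of the configuration. Then their traces on $\Pi$ are generic members of two different pencils, or one of them is unconstrained. So $L(z^B)\ne0$ at the base. If both belong to $P$, then $z^B=P+\eps_P\delta$ for a fixed $\delta$. This $\delta$ is the displacement of a copy if both functions belong to that copy, and is generic otherwise. For $P\notin L$ the sign is again decided at the base. For $P\in L$, the value of $L+\eps_L\lambda$ at $z^B$ has the leading term $\eps_L\lambda(P)$ if $L$ is the later element, and $\eps_P\nabla L\cdot\delta$ if $P$ is. In either case, the coefficient is nonzero at the base.
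\end{proof}

Finally, we make the lines visible in the orientation. Enumerate their copies as $L_1,L_2,\dots$, extend them to affine functions on $\RR^3$, and add the functions $\pi+\zeta^iL_i$ to block $3$, for sufficiently small $\zeta>0$. They are interior. Consider the family formed by $\pi$ and the new functions. An edge that involves exactly one member is oriented like the corresponding edge with $\pi$. An edge between two members is oriented by the sign of the $L_i$ with the smallest index involved, taken at the corresponding point $z^B\in\Pi$. By Lemma~\ref{lem:stable}, we obtain a single orientation $\phi$ for all good $(x,\tau)$ near $0$. It has the following directed paths:
\begin{equation}\label{eq:paths}
\begin{aligned}
&(g_1,g_2,\pi)\to(g_1,g_2,g_3)\to(c_1^k,g_2,g_3)\to(c_1^k,c_2^k,g_3)\to(c_1^k,c_2^k,\pi),\\
&(g_1',g_2',\pi)\to(g_1',g_2',g_3')\to(g_1',c_2^k,g_3')\to(c_1^k,c_2^k,g_3')\to(c_1^k,c_2^k,\pi).
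\end{aligned}
\end{equation}
The first edges come from the shifts by $\eps$ and $\eps^2$. The second edges come from the base values $c_1^k(R)=-2s_k$ and $c_2^k(R')=-2(1-s_k)$. The third edges come from goodness, and the last ones from \eqref{eq:X}.

\begin{thm}\label{thm:grid}
From an instance of size $S$, one can compute in polynomial time a nondegenerate rational P-system of dimension three with $O(S)$ functions, whose USO $\phi$ has the following properties.
\begin{enumerate}
\item[\rm(i)] Let $I\subseteq[K]$. If the inequalities $f_k>0$ for $k\in I$ have common solutions arbitrarily close to $0$, then the subgrid without the functions $c_1^k$, $k\notin I$, is oriented by an MDP. For $I=[K]$, this is $\phi$ itself.
\item[\rm(ii)] If $\phi$ arises from a game with discount factor $\gamma$, then some $x$ satisfies $f_k(x)>1-\gamma$ for all $k$.
\end{enumerate}
\end{thm}

\begin{proof}
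Take $x=0$ and all $\tau_k$ equal to a small $\tau_0>0$, which is good by \eqref{eq:good}. We choose $\tau_0$, $\eps$, and $\zeta$ in this order. Each has to be smaller than the positive roots of polynomially many nonzero univariate polynomials of polynomial degree and encoding length. By Cauchy's bound, polynomially many bits suffice. The same applies to $\mu$ in Lemma~\ref{lem:cycle}.

(i) Take $\tau_k=0$ for $k\in I$ and a small $\tau_k>0$ otherwise. Then take a small enough solution $x$. By \eqref{eq:good}, suitable $\eps$ and $\zeta$ give a system that induces $\phi$. All functions of the subgrid are admissible, so Lemma~\ref{lem:cones}(c) applies.

(ii) By (5), the orientation $\phi^{\{j\}}$ has a directed cycle for each $j$, and so does its reverse. Hence one player owns all three states, and we may assume that the game is an MDP. We use the same names for its functions, and restrict them to the plane where its function $\pi$ vanishes. Each copy of a point is represented by the value vector of its vertex, and $L_i$ by the function corresponding to $\pi+\zeta^iL_i$.

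The signs in (M1) and (M2) are orientations of edges, so it suffices to check them in our own system. There (M1) holds by construction. At the base, we have on $\Pi$
$$c_1^k=2(s-s_k)+\alpha h,\qquad c_2^k=-2(s-s_k)+\beta h,\qquad\text{with }\tfrac12<\alpha,\beta<\tfrac32 .$$
With \eqref{eq:chart} and $\eta\le s_k/4<1/8$, this gives (M2). The paths \eqref{eq:paths} show that $R,R'\le\tilde Q_k$ as value vectors, and Lemma~\ref{lem:cross} gives (M3). Now apply Lemma~\ref{lem:model}.
\end{proof}

\section{A reduction to the ordinary P-LCP}\label{sec:cube}

We split each block into a chain of binary choices, following the reduction of Klaus \cite{Kla} for K-matrices; see also \cite{BFGSSW} for P-matrices. A game that induces the resulting cube orientation need not consist of chains. We therefore modify the end of each chain so that the plane $\Pi$ can be recovered from any such game.

Take any P-system that induces $\phi$. Order each block as $\ell_1,\dots,\ell_b$, so that it ends with the functions from (4), then those from (5), then the negative far function $\ell_{b-1}$, and then the positive far function $\ell_b$. Introduce new variables $e_2,\dots,e_{b-1}$ for the block, and put $e_1:=0$. Replace the block by $b-1$ \emph{states} with two functions each:
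$$
\begin{array}{lll}
 & \text{on} & \text{off}\\[2pt]
\text{state } i\le b-2:\quad & e_i+\nu^{2i}\ell_i & e_i-e_{i+1}\\[2pt]
\text{state } b-1: & e_{b-1}+\nu^{2b-2}\ell_{b-1}\quad & e_{b-1}+\nu^{2b}\ell_b-\nu\,(e_2+\dots+e_{b-1}).
\end{array}
$$
Here $\nu>0$ is small. State $b-1$ is the \emph{hub}, and the others are \emph{ordinary}. A vertex of the cube determines a vertex of the grid: in each block, take $\ell_i$ for the first state $i$ that is on, or $\ell_b$ if none is.

\begin{lem}\label{lem:chain}
For small $\nu$, this is a nondegenerate P-system whose orientation $\psi$ depends only on $\phi$ and the chosen orders. If $\phi$ arises from an MDP, then so does $\psi$.
\end{lem}

\begin{proof}
First omit the term $\nu(e_2+\dots+e_{b-1})$. Suppose that, for each state, a convex combination of the linear parts of its two functions vanishes at $(z,e)$. By backward substitution, $-e_i$ is a convex combination of the values $\nu^{2k}\nabla\ell_k\cdot z$ for $k\ge i$. Since $e_1=0$, the vector $z$ is orthogonal to a nonzero nonnegative combination of the gradients in each block. By multilinearity of the determinant, $z=0$, and then $e=0$. So the determinant is nonzero for all convex combinations and has constant sign.

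At a vertex, the equations up to the first state that is on force their variables $e_i$ to vanish and force $z=z^B$, where $B$ is the corresponding grid vertex. The remaining $e_i$ follow by backward substitution. The omitted term only multiplies the determinant by factors $1-c\nu$, with integers $0\le c\le b$. So we have a P-system.

Explicitly, $e_i=-\nu^{2k}\ell_k$ if $k$ is the first ordinary state with $k\geq i$ that is on, and $e_i=e_{b-1}$ if there is none. If the hub is on, then $e_{b-1}=-\nu^{2b-2}\ell_{b-1}$. If it is off, then
$$(1-c\nu)\,e_{b-1}=-\nu^{2b}\ell_b-\sum_k m_k\nu^{2k+1}\ell_k .$$
The sum is over the ordinary states that are on, and $m_k$ counts the indices $i\ge2$ served by $k$. The edge of a state points towards `on' if the difference of its on-function and its off-function is negative. This difference is
\begin{equation}\label{eq:adv}
\nu^{2i}\ell_i+e_{i+1}\quad\text{for an ordinary state},\qquad \nu^{2b-2}\ell_{b-1}-\nu^{2b}\ell_b+\nu\sum_ie_i\quad\text{for the hub}.
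\end{equation}
Both are combinations of at least two of the values $\ell_k(z^B)$, of which at most one is zero. A nonzero coefficient of $\ell_k$ has order $\nu^{2k}$ or $\nu^{2k+1}$, and depends only on $\nu$ and the vertex. Hence a single term dominates, and its sign is determined by $\phi$.

If the original system is an MDP in variables $v$, use the coordinates $v_j+e_i$ for the states of block $j$. For small $\nu$, the new system is in K-form, except that the functions $e_i-e_{i+1}$ have coefficient sum zero. A small increase of their diagonal coefficients gives K-form.
\end{proof}

\begin{thm}\label{thm:cube}
From an instance of size $S$, one can compute in polynomial time a nondegenerate rational P-LCP of order $O(S)$, whose USO $\psi$ has the following properties.
\begin{enumerate}
\item[\rm(i)] If the instance has solutions arbitrarily close to $0$, then $\psi$ arises from an MDP.
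\item[\rm(ii)] If $\psi$ arises from a game with discount factor $\gamma$, then some $x$ satisfies $f_k(x)>1-\gamma$ for all $k$.
\end{enumerate}
\end{thm}

\begin{proof}
Apply the construction to the system of Theorem~\ref{thm:grid}. The required smallness of $\nu$ depends polynomially on the block sizes and on the ratios of the nonzero values $\ell_k(z^B)$, so polynomially many bits suffice. Statement (i) follows from Theorem~\ref{thm:grid}(i) and Lemma~\ref{lem:chain}. For (ii), let $F$ be the set of \textsc{min} states of the game.

\emph{Owners.} Consider one of the $3$-cubes from (5). Turn on the states of its three primed functions, let the states of its three unprimed functions vary, and turn off all others. The unprimed functions come earlier in their blocks, so this face of $\psi$ is oriented like the $3$-cube in $\phi$. Since $\psi^F$ is acyclic, it cannot happen that the state of $\ell$ belongs to one player and the other two varying states to the other. Applied first to $\ell=g_1,g_2',\pi$, and then to the remaining path functions, this shows that one player owns the states of all path functions. We may assume that it is \textsc{max}.

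For a grid vertex $B$ without far functions, and for $\omega\in\{\text{on},\text{off}\}^2$, let $[B,\omega]$ be the following vertex of the cube. The ordinary states that are on are the three states of $B$. The hubs of blocks $1$ and $2$ are set to $\omega$, and the hub of block $3$ is on. By \eqref{eq:adv}, the following holds at $[B,\omega]$.
\begin{enumerate}
\item[(a)] The on-function of an ordinary state that is off has the sign of the corresponding $\ell_k(z^B)$.
\item[(b)] The off-function of the state of $B$ in block $j$ is negative if the hub of block $j$ is on, and positive if it is off.
\item[(c)] The edges of the hubs point towards `on' in $\psi$.
\end{enumerate}
These statements describe $\psi$, so they hold for the functions of the game.

\emph{The plane.} Let $\Pi'$ be the common zero set of the off-functions of all ordinary states of blocks $1$ and $2$, and of the functions of block $3$ that $[B,\omega]$ selects when $\pi\in B$. These are all but two of the functions of a vertex, so $\Pi'$ is an affine plane.

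Let $\pi\in B$. In $[B,\omega]$, replace the functions of the first two hubs by convex combinations with weights $\lambda\in[0,1]^2$, and let $y(\lambda)$ be the common zero. Cramer's rule is multi-affine in $\lambda$. So $y(\lambda)$ is a convex combination of the points of those $[B,\omega]$ that lie in the smallest face of the square containing $\lambda$. Consider the off-functions of the states of $B$ in blocks $1$ and $2$. By (b), the $j$th of them has opposite signs on the sides $\lambda_j=0$ and $\lambda_j=1$. By the Poincar\'e--Miranda theorem, they vanish simultaneously at some $y^B:=y(\lambda)$. Then $y^B\in\Pi'$. The on-functions of $B$ vanish at $y^B$, and by (a) the other ordinary on-functions have the signs given by $\phi$. The points $y^B$ and the on-functions thus satisfy (M1) and (M2).

\emph{The inequality.} By (c), each of the first two hubs has one action towards which its edge points in $\psi^F$ at all vertices $[B,\omega]$. Let $\omega^-$ consist of the two other actions.

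Each edge of \eqref{eq:paths} replaces some $\ell_i$ by some $\ell_k$. We simulate it by turning $k$ on and then turning $i$ off. By (a), applied at the two ends, both steps are directed edges of $\psi$. They are directed edges of $\psi^F$ too, because both states belong to \textsc{max}. Suppose that $i<k$. At the intermediate vertex we have $\ell_k<0$, and the hub's expression in \eqref{eq:adv} has the leading term $-(k-i)\nu^{2k+1}\ell_k>0$. There the edge of this hub is reversed, and we may switch the hub to its action in $\omega^-$. Each path in \eqref{eq:paths} has an edge with $i<k$ in block $1$ and one in block $2$.

Let $B$ be the first vertex of one of these paths, and let $C$ be the last. We have found a directed path in $\psi^F$ from every $[B,\omega]$ to $[C,\omega^-]$. Hence $y^B\le v^{[C,\omega^-]}$ in the underlying MDP. Consider the functions of this MDP that $[C,\omega^-]$ selects, other than the on-functions of $c_1^k$ and $c_2^k$. Those of the first two hubs are nonnegative at all $[B,\omega]$, by the choice of $\omega^-$, and hence at $y^B$. The others vanish on $\Pi'$. So Lemma~\ref{lem:cross} applies to the points representing $R$ and $R'$, and gives (M3). Lemma~\ref{lem:model} completes the proof.
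\end{proof}

\section{On the gap between P-USOs and the USOs of games}\label{sec:main}

\begin{thm}\label{thm:hard}
Given a nondegenerate rational P-LCP, it is $\ER$-hard to decide whether its USO arises from a game. For nondegenerate rational P-GLCPs with three blocks, the problem is $\ER$-complete. Both statements also hold with MDPs in place of games.
\end{thm}

\begin{proof}
It is $\ER$-complete to decide whether there are points $p_1,\dots,p_r\in\RR^2$ with a prescribed nonzero sign of $\det(p_j-p_i,p_k-p_i)$ for every triple \cite{Mne,Sho,Mat}. These conditions form an instance. As they are homogeneous, a solvable instance has solutions arbitrarily close to $0$. By Theorems~\ref{thm:grid} and~\ref{thm:cube}, both USOs arise from MDPs if the instance is solvable, and from no game otherwise.

A grid with three blocks has polynomially many edges. For each of the eight sets $F$, the orientation of an edge is a polynomial inequality of bounded degree in the data of the game. This gives membership in $\ER$.
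\end{proof}

By Proposition~\ref{prop:two}, the number of blocks cannot be lowered.

\begin{thm}\label{thm:horizon}
For every $d$ there are a P-LCP of order $O(d)$ and a P-GLCP with three blocks and $O(d)$ rows, both nondegenerate and of encoding length polynomial in $d$, with the following property. Their USOs arise from MDPs, and every game that induces one of them has
$$1-\gamma<2^{-2^d}.$$
Conversely, if a USO of a three-dimensional grid with $m$ actions in total arises from a game, then it arises from one with $1-\gamma\ge2^{-2^{O(m)}}$.
\end{thm}

\begin{proof}
Use the instance
$$x_0-2x_0^2>0,\qquad x_i>0\ \text{ and }\ x_{i-1}^2-x_i>0\quad\text{for }i\in[d].$$
It has size $O(d)$ and solutions arbitrarily close to $0$. Every solution has $0<x_0<\frac12$, and hence $x_d<2^{-2^d}$. Theorems~\ref{thm:grid} and~\ref{thm:cube} give the MDPs and, for any game, a solution with $x_d>1-\gamma$.

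For the converse, fix $F$ and add a variable $H$ with $H(1-\gamma)=1$ to the data of the game. The realizations form a nonempty set in $O(m)$ variables, defined by polynomially many sign conditions on polynomials of bounded degree with bounded integer coefficients. Such a set contains a point of norm $2^{2^{O(m)}}$ \cite{BR}.
\end{proof}

Every rational game that induces one of these orientations thus has exponential encoding length. The same is true of every rational linear program over a cube or a grid that induces one, since such a program yields an MDP with the same USO and polynomially longer data \cite{Kla}. As descriptions of orientations, P-LCPs can therefore be exponentially more succinct than both.

\begin{thm}\label{thm:local}
For every $K\ge2$ there is a P-USO of a three-dimensional grid with $O(K)$ actions that arises from no game, although its restriction to every subgrid with fewer than $K$ actions arises from an MDP.
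\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:grid} to the $K$ inequalities $x_1<x_2<\dots<x_K<x_1$. They have no common solution, while any $K-1$ of them have solutions arbitrarily close to $0$. A subgrid with fewer than $K$ actions misses one of the functions $c_1^k$.
\end{proof}

\end{document}
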